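\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Hh}{\mathcal{H}}

\begin{document}
\title[Sharp error bound conditions]{Sharp error bound conditions for finite length in the continuous gradient projection method and for the convex Kurdyka--\L ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a smooth convex function on a Hilbert space, and let $S\neq\emptyset$ be the set of its minimizers over a closed convex set $Q$. R.~May estimated the length of the trajectories of
\[
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big)
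\]
under a H\"olderian error bound. We determine how far this hypothesis can be relaxed among the error bounds $\dist(x,S)\le\omega(f(x)-\min_Qf)$. For bounded non-integrable $\lambda$, all trajectories have finite length if
\[
\int_0\frac{\omega(s)}{s\sqrt{|\ln s|}}\,ds<+\infty .
\]
When $S$ is compact and finite dimensional, we also find the integral test under which the error bound implies a Kurdyka--\L ojasiewicz inequality. This test depends on the dimension $n\ge2$ of the space and on $\dim S$. It is weaker than the known Dini condition unless $n=\infty$ or $\dim S\ge3$. All the tests are optimal: if one of them fails for a modulus $\omega$ that dominates every positive power near $0$, then there is a convex counterexample of class $C^\infty$ (in $\ell^2$, in the case of the length).
\end{abstract}
\maketitle

\section{Introduction and statement of the results}

We work in a real Hilbert space $\Hh$ with closed unit ball $B$. We are given a non-empty closed convex set $Q\subset\Hh$, a convex function $f:\Hh\to\mathbb R$ of class $C^1$ with a locally Lipschitz gradient, and a locally absolutely continuous step size $\lambda:[0,+\infty[\to]0,+\infty[$. We put $f_Q^*=\inf_Qf$ and $S=\arg\min_Qf$. We always suppose that $S\ne\emptyset$ and that
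\begin{equation}\label{lam}
M:=\sup_{t\ge0}\lambda(t)<+\infty,\qquad \Gamma(t):=\int_0^t\lambda(s)\,ds\to+\infty\quad(t\to+\infty).
\end{equation}
Let $P_Q$ be the projection onto $Q$. The continuous gradient projection system
\begin{equation}
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\qquad x(0)=x_0\in Q,\tag{CGP}
\end{equation}
has a unique global $C^1$ solution, and this solution stays in $Q$ \cite[Theorem 1.1]{May}. Its weak convergence was obtained by Antipin \cite{Ant} and Bolte \cite{Bo} for constant $\lambda$, and by May \cite{May} for non-integrable $\lambda$ with $\lambda'\in L^1$. All these step sizes satisfy (\ref{lam}).

May also considers the H\"olderian error bound $\kappa\dist(x,S)\le(f(x)-f_Q^*)^\theta$ and puts it to two uses. In the proof of \cite[Theorem 1.3]{May} it controls the length $\int_t^{+\infty}\|x'\|$. In the unconstrained case it provides the \L ojasiewicz inequality on which \cite[Theorem 1.4]{May} rests. Our aim is to find how much of the hypothesis is needed for each of these two conclusions.

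A \emph{modulus} is a continuous, strictly increasing function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$. We consider the following error bound: for some $\bar r>0$,
\begin{equation}
\dist(x,S)\le\omega\big(f(x)-f_Q^*\big)\quad\text{for all }x\in Q\text{ with }f(x)-f_Q^*\le\bar r.\tag{EB}
\end{equation}
Only the behavior of $\omega$ near $0$ matters, and $\int_0$ stands for an integral over a small interval $]0,\varepsilon]$. Logarithmic moduli appear, for example, in problems involving the exponential cone \cite{LLP}.

Let $g:\Hh\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with minimum $g^*$. We say that $g$ satisfies the Kurdyka--\L ojasiewicz inequality if there are $r>0$ and $\varphi\in C([0,r])\cap C^1(]0,r[)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}
\varphi'(g(x)-g^*)\,\|p\|\ge1\quad\text{whenever }0<g(x)-g^*<r\text{ and }p\in\partial g(x).\tag{KL}
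\end{equation}
For such a function, (EB) is understood with $g$, $g^*$ and $\Hh$ in place of $f$, $f_Q^*$ and $Q$, and with $S=\arg\min g$. The constrained problem corresponds to $g=f+\iota_Q$, where $\iota_Q$ is the indicator function of $Q$.

The best result known to us for a general modulus is due to Bolte, Daniilidis, Ley and Mazet \cite[Theorem 30]{BDLM}; see also \cite{BNPS}. It states that (EB) implies (KL), hence finite length of the subgradient curves, under the Dini condition
\begin{equation}\label{Dini}
\int_0\frac{\omega(s)}{s}\,ds<+\infty .
\end{equation}
In the other direction, smooth convex functions on $\mathbb R^2$ that do not satisfy (KL) are constructed in \cite{BDLM,BP}. As far as we know, the moduli at which finite length and (KL) are lost have not been determined.

Our first theorem shows that finite length requires much less than (\ref{Dini}).

\begin{theorem}\label{Th1}
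Assume (\ref{lam}), and assume that (EB) holds with a modulus such that
\begin{equation}\label{half}
\int_0\frac{\omega(s)}{s\sqrt{|\ln s|}}\,ds<+\infty .
\end{equation}
Then every solution of (CGP) has finite length. Moreover, if $r:=f(x(t))-f_Q^*$ belongs to $]0,\bar r]$, then
\begin{equation}\label{tail}
\int_t^{+\infty}\|x'(s)\|\,ds\le\omega(r)+2\int_0^r\frac{\omega(s)}{s\sqrt{\ln(r/s)}}\,ds+3\sqrt{Mr}.
\end{equation}
\end{theorem}

In all our counterexamples we suppose that (EB) is weaker than every H\"olderian bound, in the sense that
\begin{equation}\label{NH}
\lim_{s\to0^+}s^{-\theta}\omega(s)=+\infty\quad\text{for every }\theta>0 .
\end{equation}
Some restriction of this kind is unavoidable for smooth unconstrained examples, since a non-constant $f$ with a Lipschitz gradient forces $\omega(s)\ge c\sqrt s$ near $0$. Among the moduli satisfying (\ref{NH}), condition (\ref{half}) cannot be weakened.

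\begin{theorem}\label{Th2}
Let $\omega$ be a modulus that satisfies (\ref{NH}) but not (\ref{half}). Let $\Hh=\ell^2$ and $f_0(x)=\frac12\sum_{k\ge1}2^{-k}x_k^2$. There are a compact, convex, symmetric set $Q_0$, a dense $G_\delta$ subset $G$ of $Q_0$, and an even convex function $f_1\in C^\infty(\Hh)$ with a Lipschitz gradient, such that both problems $(Q,f)=(Q_0,f_0)$ and $(Q,f)=(\Hh,f_1)$ have the following properties.
\begin{enumerate}
\item $S=\{0\}$ and (EB) holds with the modulus $\omega$.
\item For every $x_0\in G$ and every $\lambda$ satisfying (\ref{lam}), the solution of (CGP) has infinite length.
\end{enumerate}
\end{theorem}

The unconstrained example has no analogue in $\mathbb R^n$, where bounded gradient curves of convex functions have finite length \cite{MP,DDDL}. The question about (KL), on the other hand, is meaningful in every dimension $n\in\{2,3,\dots,\infty\}$, and its answer also depends on the dimension $m$ of the solution set. For an integer $m$ with $0\le m\le n$, define
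\[
I_{n,m}(\omega)=
\begin{cases}
\displaystyle\int_0\omega(s)\,|\ln s|^{-\frac2{n+1}}\,\frac{ds}s&\text{if }m=0,\ n<\infty,\\[3mm]
\displaystyle\int_0\omega(s)\Big(\frac{\ln|\ln s|}{|\ln s|}\Big)^{\frac2{n+1}}\,\frac{ds}s&\text{if }m=1,\ n<\infty,\\[3mm]
\displaystyle\int_0\omega(s)^{\frac n{n+1}}\,|\ln s|^{-\frac2{n+1}}\,\frac{ds}s&\text{if }m=2,\ n<\infty,\\[3mm]
\displaystyle\int_0\omega(s)\,\frac{ds}s&\text{if }m\ge3\text{ or }n=\infty.
\end{cases}
\]

\begin{theorem}\label{Th3}
Let $n=\dim\Hh\in\{2,3,\dots,\infty\}$, let $m$ be an integer with $0\le m\le n$, and let $\omega$ be a modulus.
\begin{enumerate}
\item Assume that $I_{n,m}(\omega)<+\infty$. Let $g$ be a proper, convex, lower semicontinuous function whose set of minimizers is non-empty, compact and of dimension $m$. If $g$ satisfies (EB), then it satisfies (KL) with a concave function $\varphi$.
\item Assume that $I_{n,m}(\omega)=+\infty$ and that (\ref{NH}) holds. Then there is a convex function $f\in C^\infty(\Hh)$ with a Lipschitz gradient that satisfies (EB) with $Q=\Hh$ but does not satisfy (KL). Its set of minimizers is the closed unit ball of an $m$-dimensional subspace.
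\end{enumerate}
\end{theorem}

When $m\ge3$ or $n=\infty$, the first assertion is the result of \cite{BDLM} recalled above, and the second shows that this result is optimal. In all the other cases the Dini condition can be weakened. For logarithmic moduli the three theorems give the following critical exponents.

\begin{corollary}\label{Co1}
Let $\alpha>0$, and consider the problems $(Q,f)$ such that
\begin{equation}\label{growth}
f(x)-f_Q^*\ge\exp\big(-\dist(x,S)^{-\alpha}\big)
\end{equation}
for all $x\in Q\setminus S$ with $f(x)-f_Q^*$ small enough.
\begin{enumerate}
\item Let $\Hh=\ell^2$ and let $\lambda$ satisfy (\ref{lam}). Then (\ref{growth}) guarantees that all solutions of (CGP) have finite length if and only if $\alpha<2$.
\item Let $\dim\Hh=n\ge2$. Among the problems whose solution set is compact and of finite dimension $m$, (\ref{growth}) guarantees (KL) for $f+\iota_Q$ if and only if
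\[
\alpha<\begin{cases}\frac{n+1}{n-1}&\text{if }m\le1,\ n<\infty,\\[1mm]
\frac n{n-1}&\text{if }m=2,\ n<\infty,\\[1mm]
1&\text{if }m\ge3\text{ or }n=\infty.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In $\ell^2$ and for $1\le\alpha<2$, the growth condition (\ref{growth}) implies finite length but does not imply (KL). Hence Theorem \ref{Th1} cannot be obtained through (KL), even for the gradient system $x'+\nabla f(x)=0$.
\end{remark}

\begin{remark}
The functions of Theorem \ref{Th3}(2) also violate the local form of (KL) near at least one minimizer. Otherwise we could cover the compact set $S$ by finitely many neighborhoods on which a local inequality holds. By (EB) these contain a whole sublevel set $\{f\le f^*+r\}$ with $r>0$, and the sum of the corresponding functions $\varphi$ would give (KL).
\end{remark}

Theorem \ref{Th1} is proved in Section 2 and Theorem \ref{Th2} in Section 3. Section 4 contains the main step towards Theorem \ref{Th3}, a sharp estimate for nested convex sets that lie close to $S$. Theorem \ref{Th3} and Corollary \ref{Co1} are deduced in Section 5. The letters $c$ and $C$ denote positive constants that may change from line to line.

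\section{Finite length of the trajectories of (CGP) under a general error bound}

The proof of Theorem \ref{Th1} relies on one lemma. It starts from the differential inequalities of \cite[Section 2]{May}, whose derivation we repeat.

\begin{lemma}\label{Le1}
Let $x$ solve (CGP), and put $F(t)=f(x(t))-f_Q^*$ and $d(t)=\dist(x(t),S)$. Then $F$ is non-increasing and tends to $0$. If $t_1<t_2$ and $F(t_2)>0$, then
\begin{equation}\label{key}
\int_{t_1}^{t_2}\|x'(t)\|\,dt\le\Big(d(t_1)+\sqrt{MF(t_1)}\Big)\sqrt{\ln\frac{F(t_1)}{F(t_2)}} .
\end{equation}
\end{lemma}

\begin{proof}
Since $x+x'$ is the projection of $x-\lambda\nabla f(x)$ onto $Q$, we have
\[
\langle x'+\lambda\nabla f(x),\,x+x'-z\rangle\le0\quad\text{for all }z\in Q.
\]
The choice $z=x(t)$ gives
\begin{equation}\label{descent}
\|x'\|^2\le-\lambda F' .
\end{equation}
Thus $F'\le0$ and $MF'\le\lambda F'$. For $z\in S$, convexity gives $\langle\nabla f(x),x-z\rangle\ge F$, and therefore
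\[
\Big(\tfrac12\|x-z\|^2+MF\Big)'+\lambda F\le0 .
\]
We take $z=P_S(x(t_1))$ and integrate:
\[
\int_{t_1}^{+\infty}\lambda F\,dt\le\tfrac12d(t_1)^2+MF(t_1).
\]
By (\ref{lam}) it follows that $F\to0$. On $[t_1,t_2]$, (\ref{descent}) can be written $\|x'\|\le\sqrt{\lambda F}\sqrt{-F'/F}$, and the Cauchy--Schwarz inequality yields (\ref{key}).
\end{proof}

We now apply (\ref{key}) on blocks along which $\ln F$ drops by $1,2,4,\dots$, as in the usual proof of Stechkin's inequality for series.

\begin{proof}[Proof of Theorem \ref{Th1}]
Let $r=F(t)\in]0,\bar r]$. For $j\ge0$ put $r_j=re^{1-2^j}$, and let $t_j$ be the first time in $[t,+\infty[$ at which $F$ equals $r_j$. If $T=\lim t_j$ is finite, then $F=0$ on $[T,+\infty[$, and $x'=0$ there by (\ref{descent}). In all cases, (\ref{key}) and (EB) give
\[
\int_t^{+\infty}\|x'(s)\|\,ds\le\sum_{j\ge0}2^{j/2}\Big(\omega(r_j)+\sqrt{Mr_j}\Big).
\]
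Let $j\ge1$. We have $\ln(r_{j-1}/r_j)=2^{j-1}$, and $\ln(r/s)\le2^j$ for $s\ge r_j$. Hence
\[
2^{j/2}\omega(r_j)\le2\int_{r_j}^{r_{j-1}}\frac{\omega(s)}{s\sqrt{\ln(r/s)}}\,ds .
\]
Since $\sum_{j\ge0}2^{j/2}e^{(1-2^j)/2}<3$, we obtain (\ref{tail}). Its right-hand side is finite by (\ref{half}). Finally, either $F(0)=0$ and $x$ is constant, or there is a time $t$ with $F(t)\in]0,\bar r]$. So the whole trajectory has finite length.
\end{proof}

\section{Trajectories of infinite length beyond the critical error bound}

This section contains the proof of Theorem \ref{Th2}. The following notation and the two lemmas below will serve again in Section 5. For $j\ge0$ put
\[
a_j=\omega\big(2^{-2^j}\big),\qquad w_j=\tfrac15a_{j+2},\qquad\Delta_j=w_j-w_{j+1}>0,
\]
so that $w_j=\sum_{i\ge j}\Delta_i$. For $k\ge1$ let $j(k)$ be the integer $j$ such that $2^j\le k<2^{j+1}$. Since $k+1\le2^{j(k)+1}$, we have
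\begin{equation}\label{scale}
4^{-k-1}<s\le4^{-k}\quad\Longrightarrow\quad w_{j(k)}\le\tfrac15\omega(s)\ \text{ and }\ 2^ks\le\sqrt s .
\end{equation}

The first lemma turns the integral tests into series.

\begin{lemma}\label{Le2}
Let $q,\mu\in]0,1]$, $\tau\ge0$ and $A_j=2^{\mu j}j^\tau$ for $j\ge1$. The three quantities
\[
\int_0\omega(s)^q\,|\ln s|^{\mu-1}(\ln|\ln s|)^\tau\,\frac{ds}s,\qquad\sum_{j\ge1}A_ja_j^q,\qquad\sum_{j\ge1}A_j\Delta_j^q
\]
are either all finite or all infinite.
\end{lemma}

\begin{proof}
For $j\ge2$, the interval $[2^{-2^{j+1}},2^{-2^j}]$ has measure $2^j\ln2$ with respect to $ds/s$. On this interval $|\ln s|$ is comparable to $2^j$ and $\ln|\ln s|$ is comparable to $j$. Its contribution to the integral thus lies between $cA_ja_{j+1}^q$ and $CA_ja_j^q$. As $1\le A_{j+1}/A_j\le C$, the integral and the series $\sum A_ja_j^q$ and $\sum A_jw_j^q$ converge or diverge together. To conclude, we use $\Delta_j^q\le w_j^q\le\sum_{i\ge j}\Delta_i^q$ and $\sum_{j\le i}A_j\le CA_i$.
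\end{proof}

Fix a convex function $\rho\in C^\infty(\mathbb R)$ with $\rho(t)=0$ for $t\le\frac12$ and $\rho(t)=t-1$ for $t\ge\frac32$. Put
\[
\eta_k=\min\big(k^{-2},w_{j(k)}\big),\qquad\rho_k(t)=\eta_k\,\rho(t/\eta_k).
\]
Each $\rho_k$ is convex, non-decreasing and $1$-Lipschitz. It vanishes on $]-\infty,0]$ and satisfies
\begin{equation}\label{rho}
\rho_k(t)\ge[t-\eta_k]^+ ,
\end{equation}
where $[\,\cdot\,]^+$ denotes the positive part. The second lemma gives the regularity of our examples.

\begin{lemma}\label{Le3}
Assume (\ref{NH}). For each $k\ge k_0$, let $h_k$ be a function of the form $\langle u,x\rangle-b$ or $\|\Pi x\|-b$, where $\|u\|=1$, $\Pi$ is an orthogonal projection and $b\ge0$. Then $\sum_{k\ge k_0}2^{-k}\rho_k\circ h_k$ is a convex function of class $C^\infty$ with a Lipschitz gradient.
\end{lemma}

\begin{proof}
Each term is convex and $0\le\rho_k(h_k(x))\le\|x\|$. The function $y\mapsto\rho(\|\Pi y\|-b)$ vanishes where $\|\Pi y\|\le\frac12$, so its derivative of order $p\ge1$ is bounded by a constant $C_p$ independent of $b\ge0$ and $\Pi$. The same bound holds for $y\mapsto\rho(\langle u,y\rangle-b)$. By scaling, $\|D^p(\rho_k\circ h_k)\|\le C_p\eta_k^{1-p}$ on $\Hh$.

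We have $w_{j(k)}\ge\frac15\omega(16^{-k})$. By (\ref{NH}), for every $\theta>0$ we get $\eta_k\ge2^{-\theta k}$ for large $k$. Hence $\sum2^{-k}\eta_k^{1-p}<+\infty$ for every $p$, and each differentiated series converges uniformly to a bounded function.
\end{proof}

The example below is a quadratic function with geometrically decreasing eigenvalues. Such functions were used by Gupta, Balakrishnan and Ramdas \cite{GBR}, who showed that the length of a gradient curve of a quadratic can grow like the square root of the logarithm of the condition number. Here the constraint set is fitted to the modulus.

\begin{proof}[Proof of Theorem \ref{Th2}]
Put $c_k=2^{-j(k)/2}\Delta_{j(k)}$ and
\[
Q_0=\{x\in\ell^2:|x_k|\le c_k\text{ for all }k\ge1\}.
\]
Let $\Pi_k$ be the projection onto the coordinates of index at least $k$. For $x\in Q_0$,
\begin{equation}\label{box}
\|\Pi_kx\|^2\le\sum_{i\ge j(k)}\Delta_i^2\le w_{j(k)}^2 .
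\end{equation}
In particular $Q_0$ is compact. By Lemma \ref{Le2} with $(q,\mu,\tau)=(1,\frac12,0)$,
\[
\sum_{k\ge1}c_k=\sum_{j\ge0}2^{j/2}\Delta_j=+\infty .
\]
Let $G=\{x\in Q_0:\sum|x_k|=+\infty\}$. It is a $G_\delta$ set because $\sum|x_k|$ is lower semicontinuous. It is dense in $Q_0$, as one sees by replacing $x_k$ by $c_k$ for all large $k$.

Define
\[
f_1(x)=f_0(x)+\sum_{k\ge1}2^{-k}\rho_k\big(\|\Pi_kx\|-w_{j(k)}\big).
\]
By Lemma \ref{Le3}, $f_1$ has the required regularity. It is even and convex, and $0$ is its only minimizer. The series is non-negative and vanishes on $Q_0$ by (\ref{box}). Therefore $f_1=f_0$ and $\nabla f_1=\nabla f_0$ on $Q_0$.

Let $x\in\Hh$ be such that $s:=f_1(x)\in]4^{-k-1},4^{-k}]$. From (\ref{scale}) and (\ref{rho}),
\[
\|x-\Pi_kx\|^2\le2^kf_0(x)\le\sqrt s,\qquad\|\Pi_kx\|\le2w_{j(k)}+2^ks\le\tfrac25\omega(s)+\sqrt s .
\]
Thus $\|x\|\le s^{1/4}+s^{1/2}+\frac25\omega(s)$. By (\ref{NH}) this is at most $\omega(s)$ for small $s$, so (EB) holds for both problems.

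Now let $x_0\in G$. For the problem $(\Hh,f_1)$, the curve defined by
\begin{equation}\label{coord}
x_k(t)=x_k(0)\,e^{-2^{-k}\Gamma(t)}
\end{equation}
stays in $Q_0$, so it is the solution of (CGP). For the problem $(Q_0,f_0)$, the projection acts on each coordinate separately. If $2^k\ge M$, then $(1-2^{-k}\lambda(t))x_k(t)\in[-c_k,c_k]$, so (\ref{coord}) holds again for these $k$.

While $\Gamma(t)$ increases from $2^k$ to $2^{k+1}$, the coordinate (\ref{coord}) moves by $(e^{-1}-e^{-2})|x_k(0)|$. These time intervals have disjoint interiors. For both problems we conclude that
\[
\int_0^{+\infty}\|x'(t)\|\,dt\ge(e^{-1}-e^{-2})\sum_{k:\,2^k\ge M}|x_k(0)|=+\infty .\qedhere
\]
\end{proof}

\section{A sharp estimate for nested convex sets close to the solution set}

It was shown in \cite{BDLM} that (KL) is governed by the sum of the Hausdorff distances between successive sublevel sets. The planar counterexample of that paper makes this sum infinite by removing caps from discs one at a time. In this section we find how large the sum can be for a given number of nested convex sets between $S$ and $S+\Delta B$.

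Let $S$ be a non-empty compact convex set of finite dimension $m$ in a space of dimension $n\ge2$, and let $0<\Delta\le\frac13$. A \emph{chain of width $\Delta$ around $S$} is a finite sequence $(x_i,u_i,\delta_i)_{1\le i\le K}$ such that $\dist(x_i,S)\le\Delta$, $\|u_i\|=1$, $\delta_i>0$ and
\begin{equation}\label{chain}
\langle u_i,x_i-y\rangle\ge\delta_i\quad\text{for all }y\in S\cup\{x_l:l>i\}.
\end{equation}
Note that $\delta_i\le\Delta$, and that every subsequence of a chain is a chain.

If $n=\infty$ we put $\Phi(K,\Delta)=K\Delta$. If $n<\infty$ we put $\beta=\frac{n-1}{n+1}$ and
\[
\Phi(K,\Delta)=\Delta K^\beta\min\big(K,N(\Delta)\big)^{1-\beta},\qquad
N(\Delta)=\begin{cases}1&\text{if }m=0,\\ \ln(1/\Delta)&\text{if }m=1,\\ \Delta^{-\frac{m-1}2}&\text{if }m\ge2.\end{cases}
\]

\begin{proposition}\label{Pr1}
There are constants $C=C(n,S)$ and $c=c(n,m)>0$ such that the following hold for every integer $K\ge1$ and every $\Delta\in]0,\frac13]$.
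\begin{enumerate}
\item Every chain of width $\Delta$ around $S$ with at most $K$ terms satisfies $\sum\delta_i\le C\,\Phi(K,\Delta)$.
\item If $S$ is the closed unit ball of an $m$-dimensional subspace, there is a chain of width $\Delta$ around $S$ with exactly $K$ terms such that $\sum\delta_i\ge c\,\Phi(K,\Delta)$.
\end{enumerate}
\end{proposition}

After a translation we have $0\in S\subset V$, where $V$ is a subspace of dimension $m$. We write $B_V=B\cap V$, and we denote by $\Pi$ and $\Pi^\perp$ the projections onto $V$ and $V^\perp$.

If $n=\infty$, the first assertion follows from $\delta_i\le\Delta$. For the second we take orthonormal vectors $u_i\in V^\perp$, with $x_i=\Delta u_i$ and $\delta_i=\Delta$. From now on $n<\infty$.

The upper bound is a volume argument. The idea of thickening a convex set by a ball comes from the work of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} on approximation by polytopes. We combine it with a change of variables that depends on the angle between $u_i$ and $V$.

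\begin{proof}[Proof of Proposition \ref{Pr1}(1)]
Put $d_i=\delta_i/\Delta\in]0,1]$. We shall prove that
\begin{equation}\label{power}
\sum_id_i^{\frac{n+1}2}\le C\,N(\Delta).
\end{equation}
H\"older's inequality then gives $\sum d_i\le CK^\beta N(\Delta)^{1-\beta}$. Together with $\sum d_i\le K$, this is the assertion.

For $U\ne0$ and $d\in]0,1]$, consider the cap
\[
D(U,d)=\{\xi\in B:\langle U,\xi\rangle>(1-d/4)\|U\|\}.
\]
Its height is $d/4$, and the radius of its base lies between $\sqrt d/2$ and $\sqrt{d/2}$. Hence its diameter is less than $2\sqrt d$ and its volume is at least $c\,d^{(n+1)/2}$.

Suppose first that $m=0$. By (\ref{chain}), the set $\Delta^{-1}x_i+D(u_i,d_i)$ does not meet $\Delta^{-1}x_l+B$ for $l>i$. These translated caps are therefore pairwise disjoint. They lie in $2B$, and (\ref{power}) follows. In the rest of the proof $m\ge1$.

\smallskip
\noindent\underline{Step 1: change of variables.} To each index $i$ we attach the smallest $\nu\in\{1,2,4,\dots\}$ such that $\|\Pi u_i\|\le\nu\Delta$. Then $\nu\Delta\le2$. We fix one value of $\nu$ and keep only the indices attached to it. Put
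\[
X_i=\nu\,\Pi x_i+\Delta^{-1}\Pi^\perp x_i,\qquad U_i=(\nu\Delta)^{-1}\Pi u_i+\Pi^\perp u_i\neq0 .
\]
We have $\langle U_i,X_l\rangle=\Delta^{-1}\langle u_i,x_l\rangle$, and $\langle U_i,\nu y\rangle=\Delta^{-1}\langle u_i,y\rangle$ for $y\in S$. Thus (\ref{chain}) becomes
\begin{equation}\label{chain2}
\langle U_i,X_i-Z\rangle\ge d_i\quad\text{for all }Z\in\nu S\cup\{X_l:l>i\}.
\end{equation}
Moreover,
\[
\Pi X_i\in\nu S+2B_V,\quad\|\Pi^\perp X_i\|\le1,\quad\|\Pi U_i\|\le1,\quad\|\Pi^\perp U_i\|\le1,
\]
and $\|\Pi U_i\|>\frac12$ if $\nu>1$. We choose a unit vector $v_i\in V$ such that $\Pi U_i=\|\Pi U_i\|v_i$.

\smallskip
\noindent\underline{Step 2: disjoint caps.} Let $E=\nu B_V+B$. The maximum of $\langle U_i,\cdot\rangle$ on $E$ is $H_i=\nu\|\Pi U_i\|+\|U_i\|$. Put
\[
E_i=\{\xi\in E:\langle U_i,\xi\rangle>H_i-d_i\}.
\]
By (\ref{chain2}), every $Y\in X_i+E_i$ satisfies
\begin{equation}\label{sep}
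\langle U_i,Y\rangle>\langle U_i,Z\rangle+H_i\quad\text{for all }Z\in\nu S\cup\{X_l:l>i\}.
\end{equation}
In particular $Y\notin X_l+E$ for $l>i$. So the sets $X_i+E_i$ are pairwise disjoint.

The set $L_i=\{z\in\nu B_V:\langle v_i,z\rangle=\nu-d_i/2\}$ is an $(m-1)$-dimensional ball of radius at least $\sqrt{\nu d_i/2}$ (a single point if $m=1$). It contains at least $c\,\nu^{(m-1)/2}$ points at mutual distances at least $2\sqrt{d_i}$. The translates of $D(U_i,d_i)$ by these points are disjoint. They lie in $E_i$ because $\|\Pi U_i\|\le1$ and $\|U_i\|\le2$. Consequently,
\begin{equation}\label{volcap}
\vol(E_i)\ge c\,\nu^{\frac{m-1}2}d_i^{\frac{n+1}2}.
\end{equation}

\smallskip
\noindent\underline{Step 3: location of the caps.} Let $T=S+B_V$, a convex body in $V$ that contains $B_V$. Every $Y\in X_i+E_i$ satisfies
\[
\|\Pi^\perp Y\|\le2,\qquad\Pi Y\in\nu T+3B_V\subset(\nu+3)T .
\]
We claim that $\Pi Y\notin(\nu-4)T$ when $\nu\ge4$. Otherwise $\Pi Y+4v_i\in\nu T=\nu S+\nu B_V$. Since $4\|\Pi U_i\|>2$, there would be $Z\in\nu S$ with
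\[
\langle U_i,Y\rangle\le\langle U_i,\Pi Y\rangle+2\le\langle U_i,\Pi Y+4v_i\rangle\le\langle U_i,Z\rangle+\nu\|\Pi U_i\|,
\]
which contradicts (\ref{sep}). Therefore all the sets $X_i+E_i$ lie in one set of volume at most
\[
C\big((\nu+3)^m-([\nu-4]^+)^m\big)\le C\nu^{m-1}.
\]

By (\ref{volcap}), the indices attached to $\nu$ contribute at most $C\nu^{(m-1)/2}$ to the left-hand side of (\ref{power}). We sum over the powers of two $\nu\le2/\Delta$. The result is at most $C\ln(1/\Delta)$ if $m=1$, and at most $C\Delta^{-(m-1)/2}$ if $m\ge2$. This proves (\ref{power}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr1}(2)]
Here $S=B_V$. For every $\gamma\in]0,\frac14]$ we shall build a chain of width $\Delta$, with all $\delta_i$ equal to $\gamma\Delta$, whose number of terms is at least
\begin{equation}\label{count}
c_1N(\Delta)\,\gamma^{-\frac{n+1}2},
\end{equation}
where $c_1=c_1(n,m)>0$. This is enough. Indeed, for $\gamma=\min\big(\frac14,(c_1N(\Delta)/K)^{1-\beta}\big)$ the number (\ref{count}) is at least $K$. Keeping $K$ terms, we get $\sum\delta_i=K\gamma\Delta\ge c\,\Phi(K,\Delta)$.

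A set is called $\varepsilon$-separated if its points are at mutual distances at least $\varepsilon$. For $0<\varepsilon\le1$, a fixed ball, sphere or spherical zone of dimension $p$ contains an $\varepsilon$-separated set with at least $c\,\varepsilon^{-p}$ points. Let
\[
\mathcal R=\{1,1-\gamma,1-2\gamma,\dots\}\cap[\tfrac12,1].
\]
This set has at least $\frac1{2\gamma}$ elements. For unit vectors $v,\tilde v$ and $R,\tilde R\in\mathcal R$,
\begin{equation}\label{basic}
\langle v,Rv-\tilde R\tilde v\rangle=R-\tilde R+\tfrac12\tilde R\,\|v-\tilde v\|^2\ge R-\tilde R+\tfrac14\|v-\tilde v\|^2 .
\end{equation}
Below, a tilde marks a term that comes later in the chain. We distinguish three cases.

\smallskip
\noindent\underline{The case $m=0$.} Let $v$ run over a $2\sqrt\gamma$-separated subset of the unit sphere with at least $c\gamma^{-(n-1)/2}$ points. We list the pairs $(R,v)$ in order of non-increasing $R\in\mathcal R$, and we put $x=\Delta Rv$ and $u=v$. Then $\langle u,x\rangle\ge\Delta/2$, and $\langle u,x-\tilde x\rangle\ge\gamma\Delta$ by (\ref{basic}). This gives (\ref{count}).

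\smallskip
\noindent\underline{The case $m\ge2$.} Let $z$ run over a $2\sqrt{\gamma\Delta}$-separated subset of the unit sphere of $V$ with at least $c(\gamma\Delta)^{-(m-1)/2}$ points. Let $b$ run over a $2\sqrt\gamma$-separated subset of $\frac12B\cap V^\perp$ with at least $c\gamma^{-(n-m)/2}$ points. We list the triples $(R,z,b)$ in order of non-increasing $R\in\mathcal R$, and we put
\[
u=\sqrt{1-\|b\|^2}\,z+b,\qquad x=z+\Delta Ru .
\]
The point $z$ maximizes $\langle u,\cdot\rangle$ on $S$, so $\langle u,x-y\rangle\ge\Delta/2$ for $y\in S$. We also have $\langle u,z-\tilde z\rangle=\frac12\sqrt{1-\|b\|^2}\,\|z-\tilde z\|^2$. With (\ref{basic}) we obtain
\[
\langle u,x-\tilde x\rangle\ge\tfrac14\|z-\tilde z\|^2+\Delta(R-\tilde R)+\tfrac14\Delta\|b-\tilde b\|^2\ge\gamma\Delta .
\]
The number of triples is at least $c\,\Delta^{-(m-1)/2}\gamma^{-(n+1)/2}$, as required.

\smallskip
\noindent\underline{The case $m=1$.} Write $S=[-e_1,e_1]$ and $v_1=\langle v,e_1\rangle$. We repeat the first construction at about $\ln(1/\Delta)$ different distances from the end point $e_1$.

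Let $v$ run over a $2\sqrt\gamma$-separated subset of the zone $\{\|v\|=1,\ \frac18\le v_1\le\frac14\}$ with at least $c\gamma^{-(n-1)/2}$ points. Let $\sigma$ run over the numbers $\Delta,32\Delta,32^2\Delta,\dots$ that do not exceed $1$. There are at least $\ln(1/\Delta)/\ln32$ of them. We list the triples $(\sigma,R,v)$ in order of non-decreasing $\sigma$ and, for equal $\sigma$, of non-increasing $R\in\mathcal R$. Put
\[
x=e_1+\sigma\big(Rv_1-\tfrac12\big)e_1+\Delta R\,\Pi^\perp v,\qquad u=\frac\Delta\sigma\,v_1e_1+\Pi^\perp v .
\]
Since $-\frac12\le Rv_1-\frac12\le-\frac14$, we have $\Pi x\in S$ and $\dist(x,S)\le\Delta$. Moreover,
\[
\langle u,x-e_1\rangle=\Delta\big(R-\tfrac12v_1\big)\ge\tfrac38\Delta\ge\gamma\Delta ,
\]
whereas $\langle u,y-e_1\rangle\le0$ for $y\in S$. If $\tilde\sigma>\sigma$, then
\[
\langle u,\tilde x-e_1\rangle\le\Delta\Big(-\frac{\tilde\sigma}\sigma\cdot\frac18\cdot\frac14+1\Big)\le0 .
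\]
If $\tilde\sigma=\sigma$, then $\langle u,x-\tilde x\rangle=\Delta\langle v,Rv-\tilde R\tilde v\rangle\ge\gamma\Delta$ by (\ref{basic}).

Thus (\ref{chain}) holds with $\delta_i=\gamma\Delta$. As $0<\|u\|\le1$, it still holds after $u$ is normalized. The number of triples is at least $c\ln(1/\Delta)\gamma^{-(n+1)/2}$, which completes the proof.
\end{proof}

\section{On the Kurdyka--\L ojasiewicz inequality under a general error bound}

It remains to prove Theorem \ref{Th3} and Corollary \ref{Co1}. We first relate the function $\Phi$ to the integrals $I_{n,m}$. We keep the notation of Section 3 and fix $j_0\ge1$ such that $a_{j_0}\le\frac13$. Then $a_j$ and $\Delta_j$ belong to $]0,\frac13]$ for $j\ge j_0$.

\begin{lemma}\label{Le4}
The quantities $I_{n,m}(\omega)$, $\sum_{j\ge j_0}\Phi(2^j,a_j)$ and $\sum_{j\ge j_0}\Phi(2^j,\Delta_j)$ are either all finite or all infinite.
\end{lemma}

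\begin{proof}
In the four cases of its definition, $I_{n,m}(\omega)$ is the integral of Lemma \ref{Le2} with $(q,\mu,\tau)$ equal respectively to
\[
(1,\beta,0),\qquad(1,\beta,1-\beta),\qquad\big(\tfrac n{n+1},\beta,0\big),\qquad(1,1,0).
\]
It is therefore enough to show that, for any sequence $t_j\in]0,\frac13]$, the series with terms $\Phi_j=\Phi(2^j,t_j)$ and $\Psi_j=A_jt_j^q$ converge or diverge together.

If $m=0$ or $n=\infty$, then $\Phi_j=\Psi_j$. If $m\ge3$ and $n<\infty$, then $N(t_j)\ge1/t_j$, so that $\min(\Psi_j,1)\le\Phi_j\le\Psi_j$.

Let $m\in\{1,2\}$ and $n<\infty$. When $t_j\le4^{-j}$, both terms are at most $j2^{-j}$, so these indices can be discarded. For the other indices we have $N(t_j)\le2^j$, and thus
\[
\Phi_j=2^{\beta j}t_jN(t_j)^{1-\beta}.
\]
If $m=2$, this is equal to $\Psi_j$. If $m=1$, then $N(t_j)\le j\ln4$, which gives $\Phi_j\le C\Psi_j$. Conversely, suppose that $m=1$ and $\sum\Phi_j<+\infty$. Then $2^{\beta j}t_j\le\Phi_j\le1$ for large $j$. Hence $N(t_j)\ge\beta j\ln2$ and $\Psi_j\le C\Phi_j$.
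\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}(1)]
We may assume that $g^*=0$. Put
\[
C_k=\{g\le2^{-k}\},\qquad\delta_k=\sup_{x\in C_k}\dist(x,C_{k+1}).
\]
The sets $C_k$ are closed, convex and nested. For large $j$ and $k\ge2^j$, (EB) gives $S\subset C_k\subset S+a_jB$. We claim that, for large $j$,
\begin{equation}\label{block}
\sum_{2^j\le k<2^{j+1}}\delta_k\le C\,\Phi(2^j,a_j).
\end{equation}
If $n=\infty$, this follows from $\delta_k\le a_j$. If $n<\infty$, the supremum defining $\delta_k$ is attained at some $x_k\in C_k$. When $\delta_k>0$, the unit vector $u_k=(x_k-P_{C_{k+1}}x_k)/\delta_k$ satisfies $\langle u_k,x_k-y\rangle\ge\delta_k$ for all $y\in C_{k+1}$. The indices in (\ref{block}) with $\delta_k>0$ thus form a chain of width $a_j$, and Proposition \ref{Pr1}(1) gives the claim.

By (\ref{block}) and Lemma \ref{Le4}, $\sum_{k\ge k_0}\delta_k<+\infty$ for some $k_0$. For $s>0$ define
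\[
\psi(s)=1+\sum_{k\ge k_0}2^{k+2}(\delta_k+\delta_{k+1})\,[2-2^ks]^+ .
\]
The sum is locally finite, so $\psi$ is continuous, positive and non-increasing. The integral of the $k$-th term over $]0,+\infty[$ is $8(\delta_k+\delta_{k+1})$. Hence $\varphi(s)=\int_0^s\psi$ is finite and concave.

Let $k\ge k_0$, $2^{-k-1}<g(x)\le2^{-k}$ and $p\in\partial g(x)$. There is $y\in C_{k+2}$ with $\|x-y\|\le\delta_k+\delta_{k+1}$. Therefore
\[
(\delta_k+\delta_{k+1})\|p\|\ge\langle p,x-y\rangle\ge g(x)-g(y)\ge2^{-k-2}.
\]
Since $\psi(g(x))\ge2^{k+2}(\delta_k+\delta_{k+1})$, we get $\varphi'(g(x))\|p\|\ge1$. This is (KL) with $r=2^{-k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}(2)]
Let $S=B_V$, where $\dim V=m$, and let $k_0=2^{j_0}$. For each $j\ge j_0$, Proposition \ref{Pr1}(2) provides a chain of width $\Delta_j$ around $S$ with $2^j$ terms. We number its terms $(x_k,u_k,\delta_k)$ by the integers $k$ with $2^j\le k<2^{j+1}$. By Lemma \ref{Le4},
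\begin{equation}\label{div}
\sum_{k\ge k_0}\delta_k\ge c\sum_{j\ge j_0}\Phi(2^j,\Delta_j)=+\infty .
\end{equation}

\smallskip
\noindent\underline{Step 1: construction of $f$.} For $k\ge k_0$ and $j=j(k)$, put
\[
y_k=x_k+w_{j+1}u_k,\qquad h_k(x)=\langle u_k,x-y_k\rangle+\delta_k .
\]
Then $\dist(y_k,S)\le\Delta_j+w_{j+1}=w_j$ and $h_k(y_k)=\delta_k$. By (\ref{chain}), $h_k\le0$ on $S+w_{j+1}B$, and also on $x_l+w_{j+1}B$ for $k<l<2^{j+1}$. It follows that $h_k(y_l)\le0$ for every $l>k$. Define
\[
g_k(x)=\rho_k\big(h_k(x)\big)+\rho_k\big(\|\Pi x\|-1-w_j\big)+\rho_k\big(\|\Pi^\perp x\|-w_j\big)
\]
and
\[
f=\sum_{k\ge k_0}2^{-k}g_k .
\]
Since $h_k(0)\le0$, Lemma \ref{Le3} shows that $f$ is convex and of class $C^\infty$, with a Lipschitz gradient. Each $g_k$ is non-negative and $3$-Lipschitz. It vanishes on $S$ and at every point $y_l$ with $l>k$, and so does its gradient.

\smallskip
\noindent\underline{Step 2: the error bound.} We have $\dist(x,S)\le[\|\Pi x\|-1]^++\|\Pi^\perp x\|$. By (\ref{rho}), for every $k\ge k_0$,
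\[
\dist(x,S)\le4w_{j(k)}+g_k(x)\le4w_{j(k)}+2^kf(x).
\]
If $f(x)=0$, we let $k\to+\infty$ and find that $x\in S$. Hence $\min f=0$ and $\arg\min f=S$. If $s:=f(x)\in]4^{-k-1},4^{-k}]$, then (\ref{scale}) gives $\dist(x,S)\le\frac45\omega(s)+\sqrt s$. By (\ref{NH}) this is at most $\omega(s)$ for small $s$. So (EB) holds.

\smallskip
\noindent\underline{Step 3: failure of (KL).} The terms of index less than $k$ do not contribute to $\nabla f(y_k)$. Therefore
\[
\|\nabla f(y_k)\|\le6\cdot2^{-k},\qquad f(y_k)\ge s_k:=2^{-k}[\delta_k-k^{-2}]^+ .
\]
Consider the solution of $y'=-\nabla f(y)$ starting at $y_k$. Along it, $f$ tends to $0$ by Lemma \ref{Le1}. Moreover $\|\nabla f\|$ is non-increasing, because the derivative of $\|\nabla f(y)\|^2$ is $-2\langle\nabla^2f(y)\nabla f(y),\nabla f(y)\rangle\le0$. Thus every value $s\in]0,s_k[$ is taken by $f$ at a point where $\|\nabla f\|\le6\cdot2^{-k}$.

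Suppose that (KL) holds for some $r$ and $\varphi$. Choose $k_1\ge k_0$ such that $s_k<r$ for all $k\ge k_1$. Then $2^k\le6\varphi'(s)$ whenever $k\ge k_1$ and $0<s<s_k$. For a fixed $s\in]0,r[$, only finitely many $k$ satisfy $s<s_k$, and a sum of distinct powers of two is less than twice its largest term. Hence
\[
\sum_{k\ge k_1:\ s<s_k}2^k\le12\,\varphi'(s).
\]
Integration over $]0,r[$ gives
\[
\sum_{k\ge k_1}[\delta_k-k^{-2}]^+=\sum_{k\ge k_1}2^ks_k\le12\,\varphi(r)<+\infty .
\]
This contradicts (\ref{div}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co1}]
Condition (\ref{growth}) is (EB) for a modulus equal to $|\ln s|^{-1/\alpha}$ near $0$, and such a modulus satisfies (\ref{NH}). We substitute $t=|\ln s|$ in the integrals. Condition (\ref{half}) becomes $\frac1\alpha+\frac12>1$. If $n<\infty$, the integral $I_{n,m}(\omega)$ is finite exactly when
\[
\frac1\alpha+\frac2{n+1}>1\quad(m\le1),\qquad\frac n{(n+1)\alpha}+\frac2{n+1}>1\quad(m=2).
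\]
If $m\ge3$ or $n=\infty$, it is finite exactly when $\frac1\alpha>1$. The corollary now follows from Theorems \ref{Th1}, \ref{Th2} and \ref{Th3}.
\end{proof}

\end{document}
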